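# On sharp stability conditions for iterative shrinkage algorithms with adaptive discrepancy terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative shrinkage inverts a linear operator by minimizing the sum of a discrepancy term and $\gamma$ times a weighted $\ell^p$ penalty, $1\le p\le2$. The stability theorems of Daubechies, Defrise and De Mol (classical discrepancy) and of Anthoine (adaptive discrepancy) assume $\epsilon^2/\gamma\to0$, where $\epsilon$ is the noise level. We remove this assumption, for objects of finite penalty and a priori rules in which $\gamma$ and the thresholds tend to zero. If $\epsilon^2/\gamma\to L$, the asymptotic worst-case error of the classical method in the penalty norm is exactly $(L/2p)^{1/p}$. This holds for every operator of infinite rank when $p<2$, and for every operator with non-closed range on the penalty space when $p=2$. For adaptive discrepancy terms and noise in $\ell^q$, $2\le q\le\infty$, the same formula holds with an explicit $L$ for a generic pair of a compact operator and an object. We then characterize the rules that are stable for all operators and objects. For $q>2$, none of them always recovers a solution of minimal penalty, and we give a modified discrepancy term that does.

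## 1. Introduction

We study the recovery of an object $f_o$ from an observation $g=Tf_o+e$, where $T:\mathcal H^i\to\mathcal H^o$ is a bounded linear operator between Hilbert spaces and $e$ is a perturbation of size at most $\epsilon$. The estimate minimizes a cost functional with two parts:

(i) a discrepancy term, which compares $Tf$ with $g$;

(ii) a penalty $R(f)=\sum_j w_j|\langle f,\varphi_j\rangle|^p$ on an orthonormal basis, with $1\le p\le 2$.

Daubechies, Defrise and De Mol [1] analyzed the quadratic discrepancy $\|Tf-g\|^2$. Starting from the multiresolution support of [2], Anthoine [3] considered

$$J_g(f)=\|M_g(Tf-g)\|^2+\gamma R(f).\tag{1}$$

Here $M_g$ keeps the coordinates on which $g$ exceeds a threshold and multiplies the others by a dampening factor $\mu$. The main theorems of [3] state that the minimizers converge when $\gamma\to0$ and $\epsilon^2/\gamma\to0$, for suitable thresholds and under a uniqueness assumption. The limit is the solution of minimal penalty if $\mu\to\mu_o>0$, while information may be lost if $\mu=0$.

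The classical discrepancy has received most of the attention in the literature. Under $\epsilon^2/\gamma\to0$, convergence of subsequences is known without uniqueness and in the penalty norm [4; 5]. Convergence rates have been characterized by source conditions [6; 7], and the iteration itself converges linearly for $p=1$ [8]. When $\epsilon^2/\gamma$ does not vanish, the linear case $p=2$ can be treated by spectral theory [9], and convergence in a weaker norm is known in Hilbert scales [10]. Large noise has been handled by using smoothing properties of $T$ [11], by denoising the data first [12], or by constraining the residual [13]. We know of no exact formula for the error when $p<2$ and $\epsilon^2/\gamma\not\to0$, even for $M_g=\mathrm{Id}$, and of no converse to the theorems of [3].

Our main result, Theorem 3.4, replaces the condition $\epsilon^2/\gamma\to0$ by upper and lower bounds on the asymptotic error, both with the constant $1/(2p)$. It requires no source condition, injectivity or uniqueness. For objects of finite penalty, and with $\gamma$ and the thresholds tending to zero, it has the following consequences.

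- Suppose that $\mu\to\mu_o>0$ and that $\epsilon^2/\gamma$ has a limit. For *each* ill-posed operator (Definition 3.3) and *each* object, stability in the penalty norm holds if and only if this limit is zero. For the classical discrepancy we obtain the exact asymptotic error.
- Under $\ell^2$ noise, the estimates approach the solutions of minimal penalty in the penalty norm, for all operators and objects, if and only if $\epsilon^2/\gamma\to0$ and $\gamma/\mu^2\to0$. In the norm of $\mathcal H^i$ used in [1; 3] the conditions are the same, unless $w_j\to\infty$. In that case the first one becomes $\epsilon^2=O(\gamma)$.
- Straight projections ($\mu=0$) can be made stable for all operators under noise of infinite energy that is small in $\ell^q$, $q>2$, with the same loss of information as in [3]. The classical and relaxed discrepancies cannot.

The upper bound uses the splitting of Brezis and Lieb [14]. The lower bound uses nonlinear singular vectors in the sense of Benning and Burger [15]. We construct approximate ones, with arbitrarily small singular values and for operators that need not be compact, from a power method [16] and the Borsuk–Ulam theorem. Arguments of this type go back to the theory of widths [17] and to Lusternik–Schnirelmann theory [18].

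Section 2 recalls the results of [1] and [3]. Section 3 states and proves the main theorem, and Section 4 derives the necessary and sufficient conditions. Section 5 modifies the discrepancy so that no information is lost under $\ell^q$ noise, and Section 6 applies this modification to white noise.

## 2. Iterative shrinkage algorithms of [1] and [3]

### 2.1. Iterative algorithm

The spaces $\mathcal H^i$ and $\mathcal H^o$ are real, with orthonormal bases $\{\varphi_j\}_{j\ge1}$ and $\{\beta_\lambda\}_{\lambda\ge1}$. We identify vectors with their coefficient sequences, and write $\|\cdot\|$ for Hilbert norms and $\|\cdot\|_q$ for $\ell^q$ norms. Throughout, $\|T\|<1$ and $w_j\ge c>0$. We set

$$X=\{f:R(f)<\infty\},\qquad \|f\|_X=R(f)^{1/p},\qquad W=\liminf_{j\to\infty} w_j\in[c,\infty].$$

Then $\|f\|\le\|f\|_p\le c^{-1/p}\|f\|_X$, and the closed balls of $X$ are weakly compact in $\mathcal H^i$. The symbol $\rightharpoonup$ denotes weak convergence in the Hilbert spaces.

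An observation $g$ is a real sequence. Given thresholds $\tau_\lambda\ge0$ and $\mu\in[0,1]$, let

$$\Lambda_g=\{\lambda:|g_\lambda|>\tau_\lambda\},\qquad (M_gh)_\lambda=\begin{cases}h_\lambda&\text{if }\lambda\in\Lambda_g,\\ \mu h_\lambda&\text{otherwise.}\end{cases}$$

The value $\mu=1$ gives the classical discrepancy, $0<\mu<1$ the relaxed projection, and $\mu=0$ the straight projection. Let $\mathbf S_\gamma(h)$ be the minimizer of $\|f-h\|^2+\gamma R(f)$.

**Algorithm 2.1** *Choose $f^0\in\mathcal H^i$ and set*
$$f^n=\mathbf S_\gamma\big(f^{n-1}+T^*M_g^2(g-Tf^{n-1})\big),\qquad n\ge1.$$

### 2.2. Convergence and stability

If $M_gg\in\ell^2$, the convergence theorem of [1], applied to $M_gT$ and $M_gg$, shows that $f^n$ converges strongly to a minimizer of $J_g$. Otherwise $J_g\equiv\infty$, and we count the reconstruction error as infinite.

**Definition 2.2** *A rule is a choice of $\gamma(\epsilon)>0$, $\tau_\lambda(\epsilon)\ge0$ and $\mu(\epsilon)\in[0,1]$ for all small $\epsilon>0$, such that $\gamma(\epsilon)\to0$ and, for each $\lambda$, $\tau_\lambda(\epsilon)\to0$ as $\epsilon\to0$.*

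**Theorem 2.3 ([3], Theorems 3.5 and 4.3)** *Let $f_o\in X$ and consider a rule with $\epsilon^2/\gamma\to0$. In each of the following cases, the minimizers of $J_g$ converge to $f^\dagger$ in $\mathcal H^i$ as $\epsilon\to0$, uniformly over $\|g-Tf_o\|\le\epsilon$.*

*(i) $\mu=0$; for all small $\epsilon$, every threshold exceeds $\epsilon$; and $f^\dagger$ is the unique minimizer of $R$ among the $f$ such that $Tf$ and $Tf_o$ agree on the support of $Tf_o$.*

*(ii) $\mu\to\mu_o>0$; for each $\lambda$, $\tau_\lambda(\epsilon)>\epsilon$ for small $\epsilon$; and $f^\dagger$ is the unique minimizer of $R$ subject to $Tf=Tf_o$.*

The stability theorem of [1] corresponds to $\mu=1$.

## 3. Asymptotic error with adaptive discrepancy terms

### 3.1. Limit sets and noise ratios

Fix a rule and an exponent $q\in[2,\infty]$, and put $\alpha=1-2/q$.

**Definition 3.1** *Let $f_o\in X$, let $y=Tf_o$, and let $P$ be the coordinate projection on the support of $y$. Set*

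$$\mathcal F_\kappa=\operatorname*{argmin}_{PTf=y}\big(R(f)+\kappa\|Tf-y\|^2\big)\quad(0\le\kappa<\infty),\qquad \mathcal F_\infty=\operatorname*{argmin}_{Tf=y}R(f).$$

*The asymptotic error is*

$$\mathcal E_\kappa(T,f_o)=\limsup_{\epsilon\to0}\ \sup_{\|g-y\|_q\le\epsilon}\ \sup_{f^\star\in\operatorname{argmin}J_g}\operatorname{dist}_X(f^\star,\mathcal F_\kappa).$$

*We write $\mathcal E^{\mathcal H}_\kappa$ when the distance is measured in $\mathcal H^i$.*

The sets $\mathcal F_\kappa$ are nonempty by weak compactness, and are single points if $p>1$. They interpolate between the two limits in Theorem 2.3. The set approached by the estimates is determined by the condition

$$(C_\kappa)\qquad \mu^2/\gamma\to\kappa\quad\text{and, if }\kappa<\infty,\quad \inf_\lambda\tau_\lambda(\epsilon)\ge\epsilon\ \text{ for all small }\epsilon .$$

**Definition 3.2** *Let $N(\epsilon,r)$ be the supremum of the cardinalities of the finite sets $F$ with $\sum_{\lambda\in F}\tau_\lambda(\epsilon)^2\le r^2$. The noise ratios of the rule are $\underline L=\liminf_{\epsilon\to0}\mu^2\epsilon^2/\gamma$ and*

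$$L=\begin{cases}\displaystyle\limsup_{\epsilon\to0}\ \epsilon^2/\gamma&\text{if }q=2,\\[1mm] \displaystyle\lim_{r\downarrow0}\limsup_{\epsilon\to0}\ \epsilon^2N(\epsilon,r)^\alpha/\gamma&\text{if }q>2\text{ and }\mu(\epsilon)=0\text{ for all small }\epsilon,\\[1mm] \infty&\text{otherwise.}\end{cases}$$

Note that $N(\epsilon,r)$ is nondecreasing in $r$, and that $N(\epsilon,r)\to\infty$ as $\epsilon\to0$ for each $r>0$. We read $L/W$ as $\infty$ whenever $L=\infty$.

**Definition 3.3** *The operator $T$ is ill-posed if $p<2$ and $T$ has infinite rank, or if $p=2$ and $T(X)$ is not closed in $\mathcal H^o$.*

### 3.2. One-dimensional case: the constant $1/(2p)$

Suppose that one column of $T$ equals $t$ times the noise, and that its coefficient $\xi$ decouples from the others and has true value zero. After division by $\gamma$, the function to minimize has the form

$$\xi\mapsto L'(t\xi-1)^2+w|\xi|^p,\qquad L',t,w>0.\tag{2}$$

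Its unique minimizer satisfies $pw|\xi|^p=2L'\,t\xi(1-t\xi)\le L'/2$. Equality occurs when half of the noise is fitted. Indeed, if

$$x=\Big(\frac{L'}{2pw}\Big)^{1/p}\qquad\text{and}\qquad t=\frac1{2x},\tag{3}$$

then the derivative of (2) vanishes at $x$, so $x$ is the minimizer.

### 3.3. Stability theorem

Let $\mathcal P$ be the set of pairs $(T,f_o)$ with $T$ compact, $\|T\|<1$ and $f_o\in X$. With the operator norm and the norm of $X$, it is an open subset of a Banach space. By Baire's theorem, its residual subsets (those containing a countable intersection of dense open sets) are dense.

**Theorem 3.4** *Fix $p\in[1,2]$, $q\in[2,\infty]$ and a rule.*

*(i) If $(C_\kappa)$ holds, then for every $T$ and every $f_o\in X$,*

$$\mathcal E_\kappa(T,f_o)^p\le\frac L{2p},\qquad \mathcal E_\kappa^{\mathcal H}(T,f_o)^p\le\frac L{2pW}.\tag{4}$$

*If no coordinate of $Tf_o$ vanishes, all the sets $\mathcal F_\kappa$ coincide and (4) holds without $(C_\kappa)$.*

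*(ii) For every ill-posed $T$ and every $f_o\in X$,*

$$\mathcal E_\infty(T,f_o)^p\ge\frac{\underline L}{2p}.$$

*(iii) On a residual subset of $\mathcal P$, both relations in (4) hold with equality, for every $\kappa$.*

Theorem 2.3 is contained in part (i), with $q=2$, $L=0$ and $\kappa\in\{0,\infty\}$.

The proof is organized as follows. In Section 3.4 we split an estimate into its weak limit and a remainder, and reduce the size of the remainder to a scalar problem. In Section 3.5 we find directions in which any ill-posed operator behaves like the example of Section 3.2. Section 3.6 deduces (i) and (ii), and obtains (iii) by inserting that example into a finite matrix.

### 3.4. Weak convergence of the estimates

The first lemma is essentially the Brezis–Lieb lemma [14] for sequences.

**Lemma 3.5** *Let $h_n$ be bounded in $X$, with $h_n\rightharpoonup0$. For every $u\in X$,*
$$R(u+h_n)=R(u)+R(h_n)+o(1).$$
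*Moreover, $\limsup\|h_n\|^p\le W^{-1}\limsup R(h_n)$.*

**Proof of Lemma 3.5.** For finitely supported $u$, the first claim follows from coordinatewise convergence. Such $u$ are dense in $X$, and $R$ is Lipschitz on bounded subsets of $X$, so the claim holds for all $u$. For the second claim, for each $m$,
$$\|h_n\|^p\le\sum_j|h_{n,j}|^p\le o(1)+R(h_n)\big/\inf_{j>m}w_j .$$
Let $n\to\infty$ and then $m\to\infty$. ∎

The next lemma shows that $L$ bounds the noise passing through $M_g$.

**Lemma 3.6** *For every $y\in\mathcal H^o$,*
$$\limsup_{\epsilon\to0}\ \sup_{\|e\|_q\le\epsilon}\ \|M_{y+e}\,e\|^2/\gamma\le L.$$

**Proof of Lemma 3.6.** Only the case $q>2$, $\mu=0$, $L<\infty$ needs an argument. Take $r>0$ so small that, with $N=N(\epsilon,r)$, the quantity $L_r=\limsup\epsilon^2N^\alpha/\gamma$ is finite. Then $N$ is finite for small $\epsilon$, and $\epsilon^2(N+1)^\alpha\to0$ because $\gamma\to0$.

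Choose $m$ with $\sum_{\lambda>m}y_\lambda^2\le r^2/4$. Suppose that $\Lambda_{y+e}$ contains a set $F$ of $N+1$ indices larger than $m$. On $F$ we have $\tau_\lambda<|y_\lambda|+|e_\lambda|$, so Hölder's inequality gives, for small $\epsilon$,
$$\Big(\sum_{\lambda\in F}\tau_\lambda^2\Big)^{1/2}\le r/2+\epsilon(N+1)^{\alpha/2}\le r .$$
This contradicts the definition of $N$. Hence $\#\Lambda_{y+e}\le N+m$, and $\|M_{y+e}e\|^2\le\epsilon^2(N+m)^\alpha$. Since $N\to\infty$, the upper limit in the statement is at most $L_r$. Let $r\downarrow0$. ∎

We state the central step for general weights and approximate minimizers.

**Proposition 3.7** *Let $y\in\mathcal H^o$, $Z\subset\mathbb N$ and $0\le\kappa<\infty$. Assume that*
$$\mathcal C=\{f\in X:Tf-y\text{ is supported in }Z\}$$
*is nonempty, and put $G(f)=R(f)+\kappa\|Tf-y\|^2$. For each $n$, let $(a_{n,\lambda})_\lambda$ be a bounded nonnegative sequence, and write $\langle v,v'\rangle_{(n)}=\sum_\lambda a_{n,\lambda}v_\lambda v'_\lambda$, with associated seminorm $\|\cdot\|_{(n)}$. Assume that:*

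- *$a_{n,\lambda}\to\infty$ for each $\lambda\notin Z$;*
- *$a_{n,\lambda}=\kappa_n$ for all $\lambda\in Z$, where $0\le\kappa_n\to\kappa$;*
- *the sequences $e_n$ tend to zero coordinatewise, and $L'=\limsup\|e_n\|_{(n)}^2<\infty$;*
- *$\Phi_n(f_n)\le\inf\Phi_n+o(1)$, where $\Phi_n(f)=\|Tf-y-e_n\|_{(n)}^2+R(f)$.*

*Then every subsequence of $(f_n)$ has a further subsequence that converges weakly to a minimizer $\bar f$ of $G$ on $\mathcal C$ and satisfies $\lim R(f_n-\bar f)\le L'/(2p)$.*

**Proof of Proposition 3.7.**

*a) The sequence is bounded.* For $u\in\mathcal C$ we have $\|Tu-y\|_{(n)}^2=\kappa_n\|Tu-y\|^2$, so $\Phi_n(u)$ is bounded for large $n$. Hence so are $R(f_n)$ and $\|Tf_n-y\|_{(n)}$. Along a subsequence, $f_n\rightharpoonup\bar f\in X$. For $\lambda\notin Z$ the weights diverge, so $(Tf_n-y)_\lambda\to0$. Thus $\bar f\in\mathcal C$.

Put $h_n=f_n-\bar f$. Then $\|Th_n\|_{(n)}$ is bounded, and after a further extraction
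$$\|Th_n\|_{(n)}^2\to A,\qquad\langle Th_n,e_n\rangle_{(n)}\to B\le\sqrt{AL'},\qquad R(h_n)\to\rho .$$

*b) The functional splits in the limit.* Fix $u\in\mathcal C$ and $s>0$, and put $v_n=sTh_n-e_n$. The sequence $\sqrt{\kappa_n}\,\mathbf 1_Zv_n$ is bounded in $\ell^2$ and tends to zero coordinatewise, hence weakly. Therefore
$$\langle Tu-y,v_n\rangle_{(n)}=\sqrt{\kappa_n}\,\langle Tu-y,\sqrt{\kappa_n}\,\mathbf 1_Zv_n\rangle\to0 .$$
Expanding the square and using Lemma 3.5, we obtain

$$\Phi_n(u+sh_n)-\|e_n\|_{(n)}^2\to G(u)+\psi(s),\qquad \psi(s)=As^2-2Bs+\rho s^p.\tag{5}$$

*c) Each part is minimal.* Since $f_n=\bar f+h_n$ minimizes $\Phi_n$ up to $o(1)$, (5) gives

$$G(\bar f)+\psi(1)\le G(u)+\psi(s)\qquad\text{for all }u\in\mathcal C,\ s>0.\tag{6}$$

Taking $s=1$ shows that $\bar f$ minimizes $G$ on $\mathcal C$. Taking $u=\bar f$ gives $\psi'(1)=0$, so
$$p\rho=2B-2A\le2\sqrt{AL'}-2A\le L'/2 .\qquad∎$$

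### 3.5. Approximate singular vectors

Let $K=\{Tu:\|u\|_X\le1\}$. This set is convex, symmetric and weakly compact. Its support function $\nu(z)=\sup_{v\in K}\langle z,v\rangle$ is continuous on $\mathcal H^o$.

For a unit vector $z$ and $v\in K$, both $\|v\|$ and $\nu(z)$ are at least $\langle z,v\rangle$. When the three numbers are equal and positive, $v$ is the image of a multiple of a singular vector in the sense of [15]. We need near equality with $v$ small.

**Lemma 3.8** *Let $T$ be ill-posed. For every $\delta\in(0,1)$ there are a unit vector $z$ and $v\in K$ such that*

$$0<\|v\|\le\delta,\qquad\langle z,v\rangle\ge(1-\delta)\max\{\|v\|,\nu(z)\}.\tag{7}$$

**Proof of Lemma 3.8.** If $p=2$, then $X$ is a Hilbert space. Let $U:X\to\mathcal H^o$ be the restriction of $T$. Its range is not closed, so the spectrum of $UU^*$ contains a point $\sigma^2$ with $0<\sigma<\delta$. Take unit vectors $z_n$ with $UU^*z_n-\sigma^2z_n\to0$. Then $\nu(z_n)=\|U^*z_n\|_X\to\sigma$, and $v_n=UU^*z_n/\nu(z_n)\in K$ satisfies $v_n-\sigma z_n\to0$. So (7) holds for large $n$.

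Now let $p<2$, and suppose that for some $\delta$ no pair satisfies (7). For $b>0$ write
$$\Sigma_b=\{z:\|z\|=1,\ \nu(z)\ge b\}.$$

*a) For some $k$, there is an odd continuous map $\Sigma_\delta\to\mathbb R^k\setminus\{0\}$.* Let $p'\in(2,\infty]$ be the conjugate exponent of $p$. For $z\in\Sigma_\delta$, the vector $\xi=T^*z$ satisfies $\|\xi\|\le1$ and
$$\delta\le\nu(z)\le c^{-1/p}\|\xi\|_{p'}\le c^{-1/p}\|\xi\|_\infty^{1-2/p'} .$$
Hence $\|\xi\|_\infty>\eta$ for some $\eta>0$ independent of $z$. Fix an integer $k\ge\eta^{-2}$. The sequence $\zeta_j=\operatorname{sign}(\xi_j)(|\xi_j|-\eta)_+$ has at least one and at most $k$ nonzero entries. The map
$$z\mapsto\Big(\sum_j2^{-ij}\zeta_j\Big)_{i=1,\dots,k}$$
is odd and continuous. It does not vanish, because Vandermonde matrices with distinct nodes are invertible.

*b) For each $b\in(0,\delta)$, there is an odd continuous map $\Sigma_b\to\Sigma_\delta$.* Let $C=\sup_{v\in K}\|v\|$ and $t=C^2/(2\delta b)$. Let $v=v(z)$ be the metric projection of $tz$ on $K$, which is odd and continuous in $z$. For all $v'\in K$,
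$$t\langle z,v'-v\rangle\le\langle v,v'-v\rangle\le C^2/4 .$$
Thus, for $z\in\Sigma_b$,
$$\langle z,v\rangle\ge\nu(z)-\delta b/2\ge(1-\delta/2)\nu(z)>0 .$$
Since (7) fails, either $\|v\|>\delta$ or
$$\|v\|>\frac{\langle z,v\rangle}{1-\delta}\ge\vartheta\,\nu(z),\qquad\text{where }\vartheta=\frac{1-\delta/2}{1-\delta}>1 .$$
The odd continuous map $\Psi(z)=v/\|v\|$ therefore satisfies
$$\nu(\Psi(z))\ge\|v\|\ge\min\{\delta,\vartheta\nu(z)\}.$$
It sends $\Sigma_b$ into itself, and its $n$-th iterate sends $\Sigma_b$ into $\Sigma_\delta$ once $\vartheta^nb\ge\delta$.

*c) Conclusion.* The space $T(X)$ is dense in the range of $T$, so it contains a subspace $V$ of dimension $k+1$. The function $\nu$ is positive on the unit sphere of $V$. By compactness, this sphere lies in $\Sigma_b$ for some $b\in(0,\delta)$. Composing the maps of b) and a), we get an odd continuous map from a $k$-dimensional sphere to $\mathbb R^k$ with no zero. The Borsuk–Ulam theorem states that no such map exists. ∎

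### 3.6. Proof of Theorem 3.4

We write $y=Tf_o$, and $\gamma_n,\mu_n$ for the parameters at noise level $\epsilon_n$.

**Proof of (i).** We may assume $L<\infty$. Take $\epsilon_n\to0$ and $g_n=y+e_n$ with $\|e_n\|_q\le\epsilon_n$. By Lemma 3.6, $M_{g_n}g_n\in\ell^2$ for large $n$. Let $f_n$ minimize $J_{g_n}$. Then $J_{g_n}/\gamma_n$ is the functional $\Phi_n$ of Proposition 3.7, with $a_{n,\lambda}=1/\gamma_n$ on $\Lambda_{g_n}$ and $a_{n,\lambda}=\mu_n^2/\gamma_n$ elsewhere. Lemma 3.6 gives $L'\le L$.

If $y_\lambda\ne0$, then $\lambda\in\Lambda_{g_n}$ for large $n$, so $a_{n,\lambda}\to\infty$. There are two cases.

- If $(C_\infty)$ holds, or if no coordinate of $y$ vanishes, then $a_{n,\lambda}\to\infty$ for every $\lambda$. We take $Z=\emptyset$. The minimizers of $G$ on $\mathcal C$ then form $\mathcal F_\infty$.
- If $(C_\kappa)$ holds with $\kappa<\infty$, we take $Z=\{\lambda:y_\lambda=0\}$. For large $n$ and all $\lambda\in Z$ we have $|g_{n,\lambda}|\le\epsilon_n\le\tau_\lambda(\epsilon_n)$, so $a_{n,\lambda}=\mu_n^2/\gamma_n\to\kappa$. The minimizers of $G$ on $\mathcal C$ form $\mathcal F_\kappa$.

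The sequences were arbitrary, so Proposition 3.7 gives the first bound in (4). Together with Lemma 3.5, it gives the second. ∎

**Proof of (ii).** We may assume $\underline L>0$. Fix $0<L'<\underline L$ and put $x=(L'/(2p))^{1/p}$. It suffices to prove $\mathcal E_\infty\ge x$.

*a) Choice of the noise.* Lemma 3.8 gives unit vectors $z_n$ and vectors $v_n=Tu_n\neq0$, with $\|u_n\|_X\le1$, such that

$$\sigma_n:=\|v_n\|\to0,\qquad\langle z_n,v_n\rangle/\sigma_n\to1,\qquad\nu(z_n)/\sigma_n\to1.\tag{8}$$

A subsequence of $(u_n)$ converges weakly to an element of $X\cap\ker T$. Subtracting this element and using Lemma 3.5, we may assume that $u_n\rightharpoonup0$ and $\limsup\|u_n\|_X\le1$. Set
$$\epsilon_n=2x\sigma_n,\qquad g_n=y+2xv_n,$$
so that $\|g_n-y\|_q\le\epsilon_n$. Let $f_n$ minimize $J_{g_n}$, and put $D_n=\|M_{g_n}(Tf_n-g_n)\|^2/\gamma_n$. For large $n$ we have $\mu_n^2/\gamma_n\ge L'/\epsilon_n^2$, hence

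$$D_n\ge L'\|Tf_n-g_n\|^2/\epsilon_n^2.\tag{9}$$

*b) The weak limit has minimal penalty.* Comparison with $f_o+2xu_n$, whose residual is zero, shows that $D_n$ and $R(f_n)$ are bounded. By (9), $Tf_n\to y$. Along a subsequence,
$$f_n=\bar f+h_n,\qquad T\bar f=y,\qquad h_n\rightharpoonup0,\qquad\|h_n\|_X\to d,\qquad D_n\to D .$$
If $f^\dagger\in\mathcal F_\infty$, then $f^\dagger+h_n$ has the same image as $f_n$, so $R(f_n)\le R(f^\dagger+h_n)$. Lemma 3.5 gives $R(\bar f)\le R(f^\dagger)$, that is, $\bar f\in\mathcal F_\infty$.

*c) The remainder satisfies $d\ge x$.* Suppose that $d<x$. By (8),
$$\|Tf_n-g_n\|\ge\langle z_n,2xv_n-Th_n\rangle\ge\sigma_n(2x-d+o(1)).$$
With (9), this gives

$$D\ge L'(2x-d)^2/(4x^2).\tag{10}$$

For $0<s<1$, the element $\bar f+(1-s)h_n+2sxu_n$ has residual $(1-s)(Tf_n-g_n)$. Comparing it with $f_n$ and using Lemma 3.5, we find
$$D+d^p\le(1-s)^2D+\big(d+s(2x-d)\big)^p .$$
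For small $s$ we have $d+s(2x-d)\le x$, so the last term is at most $d^p+px^{p-1}s(2x-d)$. Dividing by $s$ and letting $s\downarrow0$ yields
$$2D\le px^{p-1}(2x-d)=L'(2x-d)/(2x).$$
Together with (10), this forces $2x-d\le x$, a contradiction.

*d) Distance to the limit set.* If $p>1$, then $\mathcal F_\infty=\{\bar f\}$ and $\operatorname{dist}_X(f_n,\mathcal F_\infty)\to d$. If $p=1$, the triangle inequality and Lemma 3.5 give
$$\operatorname{dist}_X(f_n,\mathcal F_\infty)\ge R(f_n)-R(\bar f)\to d .$$
In both cases $\mathcal E_\infty\ge d\ge x$. ∎

**Proof of (iii).** Call a pair $(\hat T,\hat f)\in\mathcal P$ *finite* if, for some $m$, the matrix of $\hat T$ and the vector $\hat f$ involve only indices at most $m$. Finite pairs are dense in $\mathcal P$.

*a) The upper bounds hold on a residual set.* Injective operators are dense: it suffices to add to $\hat T$ a small multiple of $f\mapsto\sum_j2^{-j}f_j\beta_{m+j}$. For $j,k\ge1$, consider the pairs for which $\ker T$ contains some $f$ with $\|f\|\le1$ and $f_j\ge1/k$. This set is closed by weak compactness, and it has empty interior. So $T$ is injective on a residual set.

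For each $\lambda$, the condition $(Tf_o)_\lambda\ne0$ is open and dense. Hence, on a residual set, $\mathcal F_\kappa=\{f_o\}$ for all $\kappa$, and (4) holds by (i). This settles the case $L=0$.

*b) Open sets on which the error is large.* Let $L>0$, and choose an infinite set $I$ of indices along which $w_j\to W$. Put $L_j=jL/(j+1)$ if $L<\infty$, and $L_j=jw_j$ if $L=\infty$. Let $x_j=(L_j/(2pw_j))^{1/p}$. Along $I$,

$$w_jx_j^p\to L/(2p),\qquad x_j^p\to L/(2pW).\tag{11}$$

Let $\mathcal U_k$ be the set of pairs for which there exist $\epsilon<1/k$, $j\in I$ with $j>k$, and $g\in\mathcal H^o$ such that

$$\|g-Tf_o\|_q<\epsilon\quad\text{and}\quad|f^\star_j-f_{o,j}|>x_j\ \text{ for every minimizer }f^\star\text{ of }J_g,\tag{12}$$

the parameters being taken at $\epsilon$.

To see that $\mathcal U_k$ is open, let $(T_n,f_{o,n})\to(T,f_o)\in\mathcal U_k$. Keep $\epsilon$, $j$ and $g$ fixed, so that $M_g$ is fixed too. Any minimizers $f_n$ associated with $T_n$ satisfy $\gamma R(f_n)\le\|g\|^2$. By weak lower semicontinuity, their weak cluster points are minimizers associated with $T$. Both strict inequalities in (12) therefore persist for large $n$.

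By (11), a pair that lies in every $\mathcal U_k$ and in the residual set of a) satisfies (4) with equality. It remains to prove that each $\mathcal U_k$ is dense.

*c) Density.* Fix a finite pair $(\hat T,\hat f)$ with its integer $m$, and a small $\delta>0$. Put $i=m+1$, and choose $j\in I$ with $j>\max\{k,i\}$. For $t>0$ and vectors $z,e$ finitely supported in $\{\lambda>m\}$, define
$$Tf=\hat Tf+\delta^{-1}f_i\,z+tf_j\,e,\qquad f_o=\hat f+\delta\varphi_i,\qquad g=Tf_o+e=\hat T\hat f+z+e .$$
We will arrange that, for some $\epsilon<1/k$,

$$\|z\|\le\delta^2,\qquad t\|e\|\le\delta,\qquad\|e\|_q<\epsilon,\qquad\langle M_gz,M_ge\rangle=0.\tag{13}$$

Then $\|T-\hat T\|\le2\delta$ and $\|f_o-\hat f\|_X=w_i^{1/p}\delta$. The residual is
$$Tf-g=\hat T(f-\hat f)+(f_i/\delta-1)z+(tf_j-1)e,$$
and its three terms are orthogonal after applying $M_g$. So the $j$-th coordinate of any minimizer minimizes

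$$\xi\mapsto\gamma^{-1}\|M_ge\|^2(t\xi-1)^2+w_j|\xi|^p.\tag{14}$$

Since $f_{o,j}=0$, we need the minimizer of (14) to exceed $x_j$.

*First case: $q=2$, or $\mu(\epsilon)=0$ for all small $\epsilon$.* Fix $L'\in(L_j,L)$. There are arbitrarily small $\epsilon$ and nonempty finite sets $F\subset\{\lambda>m\}$ of even cardinality such that
$$\Big(\sum_{\lambda\in F}\tau_\lambda^2\Big)^{1/2}\le\delta^2/2,\qquad\epsilon^2(\#F)^\alpha>L'\gamma .$$
For $q=2$, take $F=\{m+1,m+2\}$. For $q>2$, use Definition 3.2 with $r=\delta^2/2$ and discard at most $m+1$ indices. This loss is negligible because $N(\epsilon,r)\to\infty$.

Set $e=\eta\mathbf 1_F$, where $\eta>0$ and $\eta^2\#F=L'\gamma$. Then $\|e\|_q^2=L'\gamma(\#F)^{-\alpha}<\epsilon^2$. Split $F$ into pairs $\{\lambda,\lambda'\}$, and set
$$z_\lambda=-z_{\lambda'}=\max\{\tau_\lambda,\tau_{\lambda'}\}+2\eta,$$
with $z=0$ outside $F$. Then $F\subset\Lambda_g$, $z\perp e$, and $\|z\|\le\delta^2/\sqrt2+2\sqrt{L'\gamma}$.

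Choose $x$ and $t$ by (3) with $w=w_j$. They do not depend on $\epsilon$, and $\|e\|=\sqrt{L'\gamma}\to0$, so (13) holds when $\epsilon$ is small enough. The function (14) is now (2), whose minimizer is $x>x_j$.

*Second case: $q>2$ and $\mu(\epsilon)>0$ for arbitrarily small $\epsilon$.* Fix such an $\epsilon<1/k$ and take $z=0$. Since $q>2$, we can choose $e$ with $\|e\|_q<\epsilon$ and $\|e\|$ arbitrarily large. With $t=\delta/\|e\|$, condition (13) holds. As $\|e\|\to\infty$, we have $t\to0$ and $t\|M_ge\|^2\ge\delta\mu^2\|e\|\to\infty$. The derivative of (14) at $x_j$ is thus eventually negative, and the minimizer exceeds $x_j$. ∎

**Remark 1.** Part (i) uses $f_o\in X$ only to ensure that $\mathcal C\ne\emptyset$. It holds for any $f_o\in\mathcal H^i$ such that the constraint set defining $\mathcal F_\kappa$ meets $X$.

**Remark 2.** Exact minimization is not needed in (i). The discrepancy is convex with a 2-Lipschitz gradient, so Algorithm 2.1 satisfies the proximal gradient inequality (see [19])
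$$J_g(f^n)+\|f-f^n\|^2\le J_g(f)+\|f-f^{n-1}\|^2\qquad\text{for all }f .$$
The values $J_g(f^n)$ are therefore nonincreasing, and summation gives $J_g(f^n)-\min J_g\le\|f^0-f^\star\|^2/n$. When $L<\infty$, the minimizers $f^\star$ stay bounded as $\epsilon\to0$. Hence, for fixed $f^0$, Proposition 3.7 and the bounds (4) apply to the iterate $f^{n(\epsilon)}$ whenever $n(\epsilon)\gamma(\epsilon)\to\infty$.

## 4. Necessary and sufficient conditions for stability

### 4.1. Stability for a given operator

**Theorem 4.1** *Let $q=2$, and consider a rule with $\mu\to\mu_o>0$ and $\epsilon^2/\gamma\to L\in[0,\infty]$. Let $f_o\in X$. If $T$ is ill-posed, then*

$$\frac{\mu_o^2L}{2p}\le\mathcal E_\infty(T,f_o)^p\le\frac L{2p}.$$

*If $T$ is not ill-posed, then $\mathcal E_\infty(T,f_o)=0$.*

For the functional of [1], where $\mu=1$, the asymptotic error of an ill-posed problem is thus exactly $(L/(2p))^{1/p}$. It does not depend on the operator, the weights or the object.

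**Proof of Theorem 4.1.** Condition $(C_\infty)$ holds and $\underline L=\mu_o^2L$, so the first claim follows from Theorem 3.4.

If $T$ is not ill-posed, then $T(X)$ is closed. Let $f_n$ be minimizers for data $g_n$ with $\|g_n-y\|\le\epsilon_n\to0$. From
$$\mu_n^2\|Tf_n-g_n\|^2\le\epsilon_n^2+\gamma_nR(f_o)$$
we get $Tf_n\to y$. By the open mapping theorem, there are $k_n\to0$ in $X$ with $Tk_n=Tf_n-y$. For $f^\dagger\in\mathcal F_\infty$, it follows that $R(f_n)\le R(f^\dagger+k_n)\to R(f^\dagger)$.

Every subsequence therefore has a further subsequence converging weakly to some $\bar f$ with $T\bar f=y$. Along it, Lemma 3.5 gives
$$R(\bar f)+\limsup R(f_n-\bar f)\le R(f^\dagger).$$
Hence $\bar f\in\mathcal F_\infty$ and $\|f_n-\bar f\|_X\to0$. ∎

### 4.2. Stability for all operators

**Theorem 4.2** *Fix $q\in[2,\infty]$, $\kappa\in[0,\infty]$ and a rule.*

*(i) $\mathcal E_\kappa(T,f_o)=0$ for all $T$ and all $f_o\in X$ if and only if $(C_\kappa)$ holds and $L=0$.*

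*(ii) $\mathcal E^{\mathcal H}_\kappa(T,f_o)=0$ for all $T$ and all $f_o\in X$ if and only if $(C_\kappa)$ holds and either $L=0$, or $L<\infty$ and $w_j\to\infty$.*

**Proof of Theorem 4.2.** Sufficiency is Theorem 3.4(i), and the conditions on $L$ are necessary by Theorem 3.4(iii). It remains to derive $(C_\kappa)$ from $\mathcal E_\kappa^{\mathcal H}\equiv0$.

*a) A test problem.* We adapt Example 2 of [3]. Write $u_1=w_1^{1/p}f_1$ and $u_2=w_2^{1/p}f_2$. Given an index $\lambda_*$ and a unit vector $v\perp\beta_{\lambda_*}$, let
$$Tf=\omega\big((u_1+2u_2)\beta_{\lambda_*}+u_2v\big),$$
where $\omega>0$ is so small that $\|T\|<1$. Let $f_o$ have $u_1=b>0$ and all other coordinates zero.

For finite $\kappa$, the set $\mathcal F_\kappa$ is a single point, whose coordinate $u_2=u(\kappa)$ minimizes
$$|b-2u|^p+|u|^p+\kappa\omega^2u^2 .$$
Also $\mathcal F_\infty=\{f_o\}$, so $u(\infty)=0$. If $p=1$, then $u(\kappa)=\min\{b/2,\,1/(2\kappa\omega^2)\}$. If $p>1$ and $\kappa<\infty$, then $u(\kappa)$ is the root in $(0,b/2)$ of
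$$2p(b-2u)^{p-1}=pu^{p-1}+2\kappa\omega^2u .$$
In both cases $u(\kappa)>0$ for finite $\kappa$. Moreover, any two given distinct values of $\kappa$ yield different values of $u(\kappa)$ when $b$ is large.

*b) The ratio $\mu^2/\gamma$ tends to $\kappa$.* Suppose that $\mu_n^2/\gamma_n\to\kappa'\ne\kappa$ along some sequence $\epsilon_n\to0$. Choose $b$ with $u(\kappa)\ne u(\kappa')$, and take exact data $g_n=y$. Whatever the thresholds, $\Lambda_y$ is contained in the support of $y$. Proposition 3.7 applies as in the proof of Theorem 3.4(i), now with $e_n=0$. The minimizers converge to the point of $\mathcal F_{\kappa'}$, a contradiction.

*c) The thresholds dominate the noise if $\kappa<\infty$.* Suppose that $\tau_{\lambda_n}(\epsilon_n)<\epsilon_n$ with $\epsilon_n\to0$. After extraction, the $\lambda_n$ are all equal or all distinct, they avoid some index $\lambda_*$, and $d_n=(\epsilon_n+\sqrt{\gamma_n})^{1/2}$ is square summable. Take $v=\beta_{\lambda_1}$ in the first case. In the second, let $v$ be $\sum_nd_n\beta_{\lambda_n}$ divided by its norm. Then
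$$(\epsilon_n+\sqrt{\gamma_n})/v_{\lambda_n}\to0 .$$

For $g_n=y+\epsilon_n\beta_{\lambda_n}$ we have $\lambda_n\in\Lambda_{g_n}$. The coordinate $u_2$ of a minimizer therefore satisfies
$$(\omega u_2v_{\lambda_n}-\epsilon_n)^2\le J_{g_n}(f_o)=\epsilon_n^2+\gamma_nb^p .$$
Hence $u_2\to0$, which contradicts $u(\kappa)>0$. ∎

We record two consequences.

**Remark 3.** For $q=2$ and $\kappa=\infty$, the conditions in (i) read
$$\epsilon^2/\gamma\to0\qquad\text{and}\qquad\gamma/\mu^2\to0 .$$
Thus the lower bound on the thresholds in Theorem 2.3(ii) can be dropped, and $\mu$ may tend to zero. Loss of information begins at the scale $\mu\asymp\sqrt\gamma$.

**Remark 4.** Let $q>2$ and $\mu=0$, with a single threshold $\tau\ge\epsilon$. Then $N(\epsilon,r)=\lfloor r^2/\tau^2\rfloor$, so $L=0$ if

$$\epsilon^2=O\big(\gamma\,\tau^{2-4/q}\big),\tag{15}$$

and $L=\infty$ otherwise. Hence (15) is necessary and sufficient for convergence to $\mathcal F_0$ for all operators and all $f_o\in X$, in either norm. For example, $\tau=\sqrt\epsilon$ and $\gamma=\epsilon$ work when one only knows that $\sup_\lambda|e_\lambda|\le\epsilon$.

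On the other hand, $(C_\infty)$ requires $\mu>0$ for small $\epsilon$, which gives $L=\infty$. For $q>2$, no rule makes the minimizers of (1) approach $\mathcal F_\infty$ for all operators and objects.

## 5. Extension to discrepancy terms with a tolerance

The obstruction in Remark 4 comes from the accumulation of many small residuals outside $\Lambda_g$. We can remove it by penalizing these residuals only beyond a tolerance. This device is familiar from insensitive loss functions [20] and from constraints on the coefficients of the residual [21; 13].

Choose tolerances $\theta_\lambda(\epsilon)\ge\epsilon$ with $\theta_\lambda(\epsilon)\to0$ for each $\lambda$, and set

$$\tilde J_g(f)=\sum_{\lambda\in\Lambda_g}(Tf-g)_\lambda^2+\sum_{\lambda\notin\Lambda_g}\big(|(Tf-g)_\lambda|-\theta_\lambda\big)_+^2+\gamma R(f).\tag{16}$$

In Algorithm 2.1, the residual is now kept on $\Lambda_g$ and soft-thresholded at $\theta_\lambda$ elsewhere. The estimate of Remark 2 remains valid.

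**Theorem 5.1** *Fix $q\in[2,\infty]$ and a rule with $\mu=0$, and let $L$ be its noise ratio. Define $\tilde{\mathcal E}_\infty$ as in Definition 3.1, with $\tilde J_g$ in place of $J_g$. For every $T$ and every $f_o\in X$,*
$$\tilde{\mathcal E}_\infty(T,f_o)^p\le L/(2p),$$
*with equality on a residual subset of $\mathcal P$. In particular, the minimizers of (16) approach $\mathcal F_\infty$ in $X$ for all $T$ and $f_o\in X$ if and only if $L=0$.*

**Proof of Theorem 5.1.** For the upper bound, assume $L<\infty$. Take $g_n=y+e_n$ with $\|e_n\|_q\le\epsilon_n\to0$, and minimizers $f_n$. Write $\tilde J_{g_n}/\gamma_n=\Phi_n+Q_n$. Here $\Phi_n$ is defined as in Proposition 3.7, with weights $1/\gamma_n$ on $\Lambda_{g_n}$ and $0$ elsewhere, and $Q_n$ comes from the second sum in (16). By Lemma 3.6, $L'=\limsup\|e_n\|_{(n)}^2\le L$.

The term $Q_n(f)$ is a finite, nonnegative, convex function of $Tf$. It vanishes when $Tf=y$, because $|e_{n,\lambda}|\le\theta_\lambda(\epsilon_n)$. We indicate the changes to the proof of Proposition 3.7.

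*a)* Comparison with $f_o$ gives $\tilde J_{g_n}(f_n)=O(\gamma_n)$. So $R(f_n)$ and $\|Tf_n-y\|_{(n)}$ are bounded, and for every $\lambda$,
$$|(Tf_n-y)_\lambda|\le2\theta_\lambda(\epsilon_n)+O(\sqrt{\gamma_n})\to0 .$$
Every weak cluster point $\bar f$ thus satisfies $T\bar f=y$. Extract a subsequence and define $h_n,A,B,\rho$ as before.

*b)* For $u\in X$ with $Tu=y$, the limit (5) holds with $G=R$, since the cross term is zero.

*c)* For such $u$ and $0<s\le1$, we have $T(u+sh_n)=(1-s)y+sTf_n$. By convexity, $Q_n(u+sh_n)\le Q_n(f_n)$. Hence $\Phi_n(f_n)\le\Phi_n(u+sh_n)$, and (6) holds for $0<s\le1$. This gives $\bar f\in\mathcal F_\infty$ and $\psi'(1)\le0$, so that
$$p\rho\le2B-2A\le L'/2 .$$

For the equality, we follow the proof of Theorem 3.4(iii). Openness of $\mathcal U_k$ is proved in the same way, since the discrepancy is a continuous convex function of $Tf$. For density, only the first case occurs. There $z$ and $e$ are supported in $\Lambda_g$, so the second sum in (16) involves neither $f_i$ nor $f_j$, and (14) is unchanged. ∎

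## 6. Extension to white noise

Gaussian white noise almost surely belongs to no $\ell^q$. Consistency under this model is known for the constrained estimators of [13]. The preceding proof gives it for the unconstrained functional (16), with parameters that do not depend on $T$.

**Corollary 6.1** *Let $g=Tf_o+\epsilon\xi$, where $f_o\in X$ and the $\xi_\lambda$ are independent standard normal variables. For small $\epsilon$, set*
$$\theta_\lambda=2\epsilon\sqrt{\log(\lambda/\epsilon)},\qquad\tau_\lambda=2\theta_\lambda,\qquad\gamma=1/\log(1/\epsilon).$$
*For any measurable choice $f^\star$ of a minimizer of (16), $\operatorname{dist}_X(f^\star,\mathcal F_\infty)\to0$ in probability as $\epsilon\to0$.*

**Proof of Corollary 6.1.** We have $\mathbb P(\epsilon|\xi_\lambda|>\theta_\lambda)\le2\epsilon^2/\lambda^2$. Almost surely, only finitely many of these events occur, so $\Lambda_g$ is finite and (16) is finite on $X$. The event $\Omega_\epsilon$ that none of them occurs has probability at least $1-4\epsilon^2$.

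On $\Omega_\epsilon$, the set $\Lambda_g$ is contained in the deterministic set $F_\epsilon=\{\lambda:|y_\lambda|>\theta_1\}$. The variable $V_\epsilon=\gamma^{-1}\epsilon^2\sum_{\lambda\in F_\epsilon}\xi_\lambda^2$ satisfies
$$\mathbb EV_\epsilon=\tfrac14\theta_1^2\,\#F_\epsilon\le\tfrac14\sum_\lambda\min\{y_\lambda^2,\theta_1^2\}\to0 .$$
Every sequence $\epsilon_n\to0$ therefore has a subsequence along which, almost surely, $\Omega_{\epsilon_n}$ holds for large $n$ and $V_{\epsilon_n}\to0$.

Steps a)–c) of the proof of Theorem 5.1 use the noise only through the bounds $|e_{n,\lambda}|\le\theta_\lambda(\epsilon_n)$ and the value of $L'$. They apply here with $L'=0$, and give almost sure convergence of the distance to zero along the subsequence. This implies convergence in probability. ∎

## 7. Conclusion

For objects of finite penalty and rules whose regularization parameter and thresholds tend to zero, we have replaced the sufficient conditions of [1] and [3] by necessary and sufficient ones. The ratio $\mu^2/\gamma$, together with a lower bound on the thresholds when its limit is finite, determines the set that the estimates approach. The noise ratio $L$ then bounds their asymptotic distance to this set by $(L/(2p))^{1/p}$. This value is attained for a generic pair of a compact operator and an object. For the classical discrepancy with $\ell^2$ noise and $\epsilon^2/\gamma\to L$, it is attained for every ill-posed operator and every object.

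Under $\ell^q$ noise with $q>2$, straight projections can be stable for all operators but may lose information, whereas relaxed projections cannot be stable for all operators. Adding a tolerance outside the selected coordinates gives stability without loss of information, exactly when $L=0$.
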